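\documentclass[11pt]{article}
\usepackage{fullpage,natbib,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hPP}{\widehat{\mathbb{P}}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gD}{\mathcal{D}}
\newcommand{\tD}{\widetilde{\mathcal{D}}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hJ}{\widehat{J}}
\newcommand{\hphi}{\widehat{\phi}}
\newcommand{\hpsi}{\widehat{\psi}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\CVAR}{\mathsf{CVaR}}

\title{A Short Proof of Sample-Efficient CVaR RL in Low-rank MDPs}
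\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit reinforcement learning (RL) with the Conditional Value at Risk (CVaR) objective in low-rank Markov decision processes (MDPs) with unknown features. The main theorem of \citet{zhao} states that their algorithm ELA finds an $\epsilon$-optimal policy from $\tilde O\big(H^7A^2d^4/(\tau^2\epsilon^2)\big)$ trajectories, for horizon $H$, $A$ actions, rank $d$ and risk level $\tau$. We give a short, self-contained proof. A single coupling shows that the expected exploration bonus bounds the distance between the true and learned trajectory laws, whichever of the two laws is used to take the expectation. It then suffices to sum the bonuses. The proof uses no simulation lemma and no matrix concentration, and its only tail bound is Markov's inequality. With a smaller regularizer, it improves $d^4$ to $d^2$. The printed statement needs two corrections, to the cap on the bonus and to the choice of the returned iterate. An example shows that it fails without either one.
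\end{abstract}

\section{Introduction}

A policy with a high average return may still do very badly in a small fraction of episodes. When such episodes are costly, a natural objective is the CVaR \citep{rockafellar}, the mean of the worst $\tau$-fraction of returns. When the state space is also large, the learner needs structure that lets it generalize across states. Low-rank MDPs provide this: each transition kernel is an inner product of two unknown $d$-dimensional feature maps.

\citet{zhao} treat both issues with ELA, an algorithm modeled on Rep-UCB \citep{uehara}. It fits the kernel by maximum likelihood estimation (MLE), builds an elliptical bonus from the fitted features, and plans optimistically. Their analysis starts from two quoted results, an MLE bound and a uniform comparison of empirical and population covariance matrices. It then uses two simulation lemmas and two ``one-step back'' inequalities, one for each model, which track the law of the remaining risk budget. These yield an optimism lemma. Finally, the bonuses and the model errors are summed separately.

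\paragraph{Contributions.}
We prove the same bounds from three short lemmas, with every auxiliary fact proved in full. Two observations account for most of the saving.

First, we run a policy in the \emph{common part} of the true and learned kernels. This process is dominated by both models, so one calculation gives optimism and also transfers the bonus to the true model. The model error never has to be summed over iterations. The calculation applies to any history-dependent policy, so the budget plays no role in it.

Second, for a fixed feature map the elliptical norm decreases as data arrive. We can therefore bound the current norm by earlier ones, each of which is known before the next sample is drawn. The scalar inequality that analyzes the MLE then also replaces covariance concentration. This permits a smaller regularizer, which saves a factor $d^2$ in the sample complexity.

Theorem~\ref{thm:main} gives the regret and sample bounds of \citet[Theorem 4.1]{zhao}, with the two corrections described in Section~\ref{sec:main}. Like that theorem, it assumes exact planning. We do not revisit their separate result on approximate planning.

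\section{Related Work}

\paragraph{Low-rank MDPs}
Bounding an error at step $h+1$ through the features at step $h$ is an idea of \citet{agarwal} and \citet{uehara}, and we rely on it. \citet{cheng} use the expected bonus in the learned model as a stopping certificate, and our output rule follows theirs. For predictive state representations, \citet{huang23} bound a total variation distance between trajectory laws by a bonus, and condition the MLE bound on the observed inputs. \citet{huang26} work directly with the empirical covariance matrix in low-rank MDPs. Lemma~\ref{lem:bonus} is a version of this empirical argument, and we do not claim it as new.

Two recent analyses concern other algorithms and the expected return. That of \citet{huang26} goes through a truncated Bellman recursion and gives $\tilde O(H^5A^2d^3/\epsilon^2)$ episodes. \citet{huangcheng} reach the near-optimal rate $\tilde O(H^4Ad/\epsilon^2)$ with a non-elliptical bonus. They also compare trajectory laws, using a trajectory Hellinger inequality and an auxiliary marking process, and they sum both uncertainty and model error with the help of a zonotope volume bound. Our rate is weaker than theirs, and our proof needs none of these devices.

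Our remaining tools are also known. The likelihood argument follows \citet{zhang} and \citet{agarwal}. Coupling through a common part is classical \citep{lindvall}. Monotonicity of the bonus is used with known features by \citet{wang20}. Tracking the mean features of successive policies comes from \citet{jiang} and \citet{du}. Our contribution is their combination in the two-sided Lemma~\ref{lem:couple} and in Lemma~\ref{lem:sum}.

\paragraph{CVaR RL}
\citet{bauerle} reduce CVaR planning to an MDP whose state includes a budget. \citet{bastani} and \citet{wang23} prove tabular regret bounds, and the optimistic choice of the initial budget appears in the latter. The only other proof we know of the low-rank bound is that of \citet{wang24}, who extend it to optimized certainty equivalents. Their reduction to an optimistic risk-neutral learner is short, but they verify its hypothesis for Rep-UCB by adapting the proof of \citet{zhao}. That is the part we simplify.

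\section{Preliminaries}

\paragraph{Notations}
We write $[n]=\{1,\dots,n\}$, $x=(s,a)$ and $\|v\|_\Lambda^2=v^\top\Lambda v$. For a kernel $P$, let $(Pg)(x)=\int g(s')P(s'|x)\,ds'$. Total variation is $\TV(p,q)=\frac12\int|p-q|=1-\int\min(p,q)$. If a function takes values in an interval of length $m$, its means under $p$ and $q$ differ by at most $m\,\TV(p,q)$. The symbol $\tilde O$ omits logarithmic factors.

\subsection{Low-rank Episodic MDP}

An episode starts at a fixed state $s_1$ and has $H\ge2$ steps. At step $h$ the agent chooses one of $A$ actions and receives a reward $r_h\in[0,1]$, whose law given $x_h=(s_h,a_h)$ is known. Independently of this reward, it moves to $s_{h+1}\sim P_h^*(\cdot|x_h)$. Policies may be randomized and may depend on the whole history, including rewards.

\begin{definition}[Low-rank model]
A pair $(\psi,\phi)$ of $\mathbb R^d$-valued maps is a \emph{low-rank model} if $P(s'|x)=\langle\psi(s'),\phi(x)\rangle$ is a transition density, $\|\phi(x)\|_2\le1$ for all $x$, and $\|\int\psi(s)g(s)\,ds\|_2\le\sqrt d$ for all measurable $g$ with values in $[0,1]$.
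\end{definition}

\begin{assumption}\label{ass}
The learner has a finite class $\gF$ of low-rank models that contains a factorization $(\psi_h^*,\phi_h^*)$ of each $P_h^*$.
\end{assumption}

Let $R=\sum_{h=1}^Hr_h$, and let $M\in(0,H]$ be a known bound on $R$ along every state-action sequence. The choice $M=H$ is always valid. We write $\PP^\pi$ and $\E^\pi$ for the law and expectation of a fresh trajectory of $\pi$ in the true MDP, with any previously collected data held fixed.

\subsection{Risk-Sensitive RL and Augmented MDP}

For $\tau\in(0,1]$, define
\[
J(\pi,c)=c-\tau^{-1}\E^\pi[(c-R)^+],\qquad
\CVAR_\tau(\pi)=\max_{c\in[0,H]}J(\pi,c),\qquad
\CVAR^*_\tau=\sup_\pi\CVAR_\tau(\pi).
\]
For fixed $c$, adding the budget $c-\sum_{t<h}r_t$ to the state makes the optimization over $\pi$ an ordinary finite-horizon MDP problem, also when per-step bonuses are added. Value iteration in this augmented MDP is therefore optimal among all history-dependent policies \citep{bauerle,wang23}. This is how ELA plans. We regard an augmented policy together with its initial budget as one history-dependent policy, and make no further use of the augmentation.

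\section{Algorithm}\label{sec:alg}

\subsection{Data Collection and Bonus-driven Planning}

Algorithm~\ref{alg} restates ELA. Each iteration uses $H$ trajectories. At iteration $k$, we write $\hPP^\pi$, $\hE^\pi$ and $\hJ$ for $\PP^\pi$, $\E^\pi$ and $J$ computed with the fitted kernels $\hP_h$. The index $k$ is omitted when it is fixed.

\begin{algorithm}[ht]
\caption{ELA \citep{zhao}, with the bonus capped at $2M$}\label{alg}
\begin{algorithmic}[1]
\STATE Let $\pi^0$ be the uniform policy, and let all datasets $\gD_h,\tD_h$ be empty.
\FOR{$k=1,\dots,K$}
\STATE \emph{Episode $0$.} Take a uniform action at $s_1$ and add the transition to $\tD_1$.
\FOR{$h=1,\dots,H-1$}
\STATE \emph{Episode $h$.} Follow $\pi^{k-1}$ to step $h$ and take a uniform action there. Call this state-action pair $x_h^k$, and add its transition to $\gD_h$.
\STATE If $h\le H-2$, take a second uniform action and add that transition to $\tD_{h+1}$.
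\STATE Let $\hP_h^k=\langle\hpsi_h^k,\hphi_h^k\rangle$ maximize the likelihood of $\gD_h\cup\tD_h$ over $\gF$.
\STATE Set $\hS_h^k=\lambda^kI+\sum_{i\le k}\hphi_h^k(x_h^i)\hphi_h^k(x_h^i)^\top$ and $b_h^k(x)=\min\big\{\alpha^k\|\hphi_h^k(x)\|_{(\hS_h^k)^{-1}},\,2M\big\}$.
\ENDFOR
\STATE Let $B^k=\sum_{h=1}^{H-2}b_h^k(x_h)$ be the total bonus of a trajectory.
\STATE Let $(\pi^k,c^k)$ maximize $\hJ(\pi,c)+\tau^{-1}\hE^\pi[B^k]$ over policies $\pi$ and $c\in[0,H]$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Main Results}\label{sec:main}

Define the gap and the certificate of iteration $k$ by
\[
\Delta_k=\CVAR_\tau^*-\CVAR_\tau(\pi^k),\qquad U_k=\alpha^k/\sqrt k+\hE^{\pi^k}[B^k].
\]
The certificate is computed in the learned model and costs no samples.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, fix $\delta\in(0,1)$, and put $L_k=\log(4|\gF|Hk^2/\delta)$. Choose deterministic parameters, with $\alpha^k$ nondecreasing, such that
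\begin{equation}\label{eq:par}
\lambda^k\ge L_k/d,\qquad \alpha^k\ge M\sqrt{8AL_k+d\lambda^k}.
\end{equation}
With probability at least $1-\delta$, we have $\Delta_k\le2U_k/\tau$ for every $k$, and
\begin{equation}\label{eq:main}
\sum_{k=1}^K\Delta_k\le\frac2\tau\sum_{k=1}^KU_k\le\frac{20}{\tau}H^2d\,\alpha^K\sqrt{AK}\,\log(1+K).
\end{equation}
On this event the following hold.
\begin{enumerate}
\item[(a)] For $\lambda^k=dL_k$ and $\alpha^k=H\sqrt{(8A+d^2)L_k}$,
\[
\sum_{k=1}^K\Delta_k\le60\,\tau^{-1}H^3Ad^2\sqrt{KL_K}\,\log(1+K).
\]
Moreover, after
\[
HK=\tilde O\left(\frac{H^7A^2d^4\log(|\gF|/\delta)}{\tau^2\epsilon^2}\right)
\]
trajectories, a uniformly drawn iterate has mean gap at most $\epsilon$, and the iterate with the smallest $U_k$ has gap at most $\epsilon$.
\item[(b)] For $\lambda^k=L_k/d$ and $\alpha^k=3H\sqrt{AL_k}$, the same holds with $d$ in place of $d^2$ in the regret, and $d^2$ in place of $d^4$ in the number of trajectories.
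\end{enumerate}
\end{theorem}

Part (a) has the rates of \citet[Theorem 4.1]{zhao}, with parameters of the orders used in their proof. It differs from their printed statement in two respects.

\paragraph{The cap.}
They cap the bonus at $2$. This is our algorithm with $M=1$, so the printed cap is covered when returns lie in $[0,1]$, as they do in Rep-UCB. For returns up to $H$ we use the cap $2H$. Equivalently, one runs the printed algorithm with the rewards and $\alpha^k$ divided by $H$. Some such change is necessary: with the cap $2$ and unnormalized returns, the regret can be linear for every choice of $\alpha^k$ and $\lambda^k$ (Proposition~\ref{prop:ex}(i)).

\paragraph{The output.}
They return a uniformly drawn iterate, and their proof bounds its gap on average over the draw. We prove that bound too. The draw itself, however, can fail with probability of order $1/K$ (Proposition~\ref{prop:ex}(ii)), which exceeds $\delta$ when $\delta$ is small and $K$ is polylogarithmic in $1/\delta$. Selecting the smallest $U_k$ gives the stated high-probability guarantee.

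\medskip
The proof of Theorem~\ref{thm:main} is in Appendix~\ref{app:proof}.

\section{Concluding Remarks}

The guarantee for ELA follows from two facts: its bonus controls the trajectory law under both models, and its bonuses have a small sum. The risk measure enters only through the range of $(c-R)^+$. The same proof therefore applies to any objective $\max_{c\in[0,H]}\{c+\E^\pi u(R-c)\}$ with a $\tau^{-1}$-Lipschitz utility $u$. We have not tried to optimize the dependence on $H$, $A$ or $\tau$. In view of \citet{huangcheng}, we expect that a different bonus would do better.

\appendix

\section{Proofs for Section~\ref{sec:alg}}\label{app:proof}

\paragraph{Proof Sketch}
Put $\ell=\log(1+K)$, so that $\ell\ge1/2$. The theorem follows from two estimates, each valid with probability at least $1-\delta/2$:
\begin{align}
M\cdot\TV(\PP^\pi,\hPP^\pi)&\le\alpha^k/\sqrt k+\min\big\{\E^\pi[B^k],\,\hE^\pi[B^k]\big\}&&\text{for all $k$ and $\pi$},\label{eq:tv}\\
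\sum_{k=1}^K\E^{\pi^k}[b_h^k(x_h)]&\le5\,\alpha^Kd\,\ell\sqrt{AK}&&\text{for all $h\le H-2$}.\label{eq:sum}
\end{align}
We first deduce the theorem. Lemmas~\ref{lem:bonus} and~\ref{lem:couple} then prove \eqref{eq:tv}, and Lemma~\ref{lem:sum} proves \eqref{eq:sum}. Besides the two standard lemmas of Appendix~\ref{app:aux}, we use Cauchy--Schwarz in the form
\begin{equation}\label{eq:cs}
\langle v,w\rangle^2\le\|v\|_{\Lambda^{-1}}^2\Big(\lambda\|w\|_2^2+\sum_i\langle v_i,w\rangle^2\Big),\qquad\Lambda=\lambda I+\sum_iv_iv_i^\top.
\end{equation}
There are two union bounds over $k$, $h$ and $\gF$. Each costs at most $\sum_kH|\gF|e^{-L_k}\le\delta/2$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $k$ and let $U(\pi)=\alpha^k/\sqrt k+\hE^\pi[B^k]$. Since $(c-R)^+$ lies in an interval of length $M$, \eqref{eq:tv} gives $|J(\pi,c)-\hJ(\pi,c)|\le U(\pi)/\tau$. The algorithm maximizes $\hJ+U/\tau$, so for every $(\pi,c)$,
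\[
J(\pi,c)\le\hJ(\pi,c)+\frac{U(\pi)}\tau\le\hJ(\pi^k,c^k)+\frac{U_k}\tau\le J(\pi^k,c^k)+\frac{2U_k}\tau\le\CVAR_\tau(\pi^k)+\frac{2U_k}\tau.
\]
Hence $\Delta_k\le2U_k/\tau$. Since $0\le B^k\le2M(H-2)$, the other term of the minimum in \eqref{eq:tv} gives
\[
U_k\le\frac{\alpha^k}{\sqrt k}+\E^{\pi^k}[B^k]+2(H-2)M\cdot\TV(\PP^{\pi^k},\hPP^{\pi^k})\le2H\Big(\frac{\alpha^k}{\sqrt k}+\E^{\pi^k}[B^k]\Big).
\]
Sum over $k$, using \eqref{eq:sum} and $\sum_k\alpha^k/\sqrt k\le2\alpha^K\sqrt K\le5\alpha^Kd\ell\sqrt{AK}$. This gives $\sum_kU_k\le10H^2\alpha^Kd\ell\sqrt{AK}$, which proves \eqref{eq:main}.

Both parameter choices satisfy \eqref{eq:par}, and in (a) we have $\alpha^K\le3Hd\sqrt{AL_K}$. The regret bounds follow by substitution. The mean gap and the gap of the iterate with the smallest $U_k$ are both at most $\frac2{\tau K}\sum_kU_k$. Choosing $K$ to make the resulting bound at most $\epsilon$ gives the sample bounds.
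\end{proof}

For a fixed iteration, define the model errors
\[
f_h(x)=\TV\big(\hP_h(\cdot|x),P_h^*(\cdot|x)\big),\qquad\bar f_h(s)=\max_af_h(s,a).
\]

\begin{lemma}[The bonus bounds the next error]\label{lem:bonus}
With probability at least $1-\delta/2$, for all $k$, all $h\le H-2$ and all $x$,
\[
M\bar f_1(s_1)\le\alpha^k/\sqrt k\qquad\text{and}\qquad M\,(\hP_h\bar f_{h+1})(x)\le b_h(x).
\]
\end{lemma}

\begin{proof}
Fix $k$, $h\le H-1$ and a kernel $P$ from $\gF$. List the $2k$ transitions in $\gD_h\cup\tD_h$ in order of collection. They come from distinct episodes. For the $j$th transition $(x,s')$, put $Y_j=\sqrt{P(s'|x)/P_h^*(s'|x)}$. Given the past up to and including $x$, the mean of $1-Y_j$ is
\[
1-\int\sqrt{P(s'|x)P_h^*(s'|x)}\,ds'\ \ge\ \tfrac12\TV\big(P(\cdot|x),P_h^*(\cdot|x)\big)^2,
\]
by Cauchy--Schwarz applied to $|p-q|=|\sqrt p-\sqrt q|\,(\sqrt p+\sqrt q)$.

Suppose the $j$th transition is collected in iteration $i$. Let $\mathcal G_{j-1}$ be the past up to and including $x_h^i$ if the transition belongs to $\gD_h$, and up to and including $x_{h-1}^i$ if it belongs to $\tD_h$. For $\tD_1$, use the past at the start of the episode. Let $\mathcal G_{2k}$ contain all the data. Then $Y_j$ is $\mathcal G_j$-measurable. For a transition in $\tD_h$, given $\mathcal G_{j-1}$, the state has law $P_{h-1}^*(\cdot|x_{h-1}^i)$, and the uniform action attains the largest error with probability at least $1/A$.

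Apply Lemma~\ref{lem:markov} with $L=L_k$ and take the union bound. We may then set $P=\hP_h$, for which $\sum_j\log Y_j\ge0$ because $\hP_h$ maximizes the likelihood. Thus
\begin{equation}\label{eq:mle}
\sum_{i\le k}f_h(x_h^i)^2+\frac1A\sum_{i\le k}(P_{h-1}^*\bar f_h^{\,2})(x_{h-1}^i)\le2L_k.
\end{equation}
For $h=1$, each term of the second sum is to be read as $\bar f_1(s_1)^2$. So $\bar f_1(s_1)^2\le2AL_k/k$, and \eqref{eq:par} gives the first claim.

For the second claim, write $(\hP_h\bar f_{h+1})(x)=\langle\hphi_h(x),w\rangle$, where $w=\int\hpsi_h\bar f_{h+1}$ and $\|w\|_2^2\le d$. Since $0\le\bar f_{h+1}\le1$, we have $\hP_h\bar f_{h+1}\le f_h+P_h^*\bar f_{h+1}$. Jensen's inequality and \eqref{eq:mle} at steps $h$ and $h+1$ give
\[
\sum_{i\le k}\langle\hphi_h(x_h^i),w\rangle^2\le2\sum_{i\le k}f_h(x_h^i)^2+2\sum_{i\le k}(P_h^*\bar f_{h+1}^{\,2})(x_h^i)\le8AL_k.
\]
By \eqref{eq:cs} and \eqref{eq:par}, $M(\hP_h\bar f_{h+1})(x)\le\alpha^k\|\hphi_h(x)\|_{\hS_h^{-1}}$. The left side is also at most $M$, so it is at most $b_h(x)$.
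\end{proof}

\begin{lemma}[Two-sided coupling]\label{lem:couple}
On the event of Lemma~\ref{lem:bonus}, inequality \eqref{eq:tv} holds.
\end{lemma}

\begin{proof}
Run $\pi$ with the sub-probability transition densities $\min(P_h^*,\hP_h)$. On leaving step $h$, the run is killed with the missing probability $f_h(x_h)$. Let $\QQ_h$ be the sub-probability law of $(x_1,r_1,\dots,x_h,r_h)$ on the runs that reach step $h$. The policy and the reward laws are the same in all three processes. Hence $\QQ_h$ is dominated by the corresponding marginals of \emph{both} $\PP^\pi$ and $\hPP^\pi$.

In particular, both laws dominate $\QQ_H$, so their distance is at most the killed mass:
\[
\TV(\PP^\pi,\hPP^\pi)\le\sum_{h=1}^{H-1}\int f_h(x_h)\,d\QQ_h\le\bar f_1(s_1)+\sum_{h=1}^{H-2}\int(\hP_h\bar f_{h+1})(x_h)\,d\QQ_h.
\]
The second inequality uses $f_{h+1}(s,a)\le\bar f_{h+1}(s)$ and $\min(P_h^*,\hP_h)\le\hP_h$. By Lemma~\ref{lem:bonus}, $M$ times the right side is at most $\alpha^k/\sqrt k+\sum_{h\le H-2}\int b_h(x_h)\,d\QQ_h$. By domination, the last sum is at most each of $\E^\pi[B^k]$ and $\hE^\pi[B^k]$.
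\end{proof}

\begin{lemma}[Sum of the bonuses]\label{lem:sum}
With probability at least $1-\delta/2$, inequality \eqref{eq:sum} holds.
\end{lemma}

\begin{proof}
Fix $h$ and let $g_k(s)=\max_a\min\{1,\|\hphi_h^k(s,a)\|_{(\hS_h^k)^{-1}}\}$. Since $2M\le\alpha^k\le\alpha^K$, we have $b_h^k(s,a)\le\alpha^Kg_k(s)$.

\emph{Step 1: earlier policies.} Fix $k\le K$ and a feature map $\phi$ from $\gF$. For $i\le k$, put
\[
\Sigma_i=\lambda^kI+\sum_{j<i}\phi(x_h^j)\phi(x_h^j)^\top,\qquad z_i(x)=\min\big\{1,\|\phi(x)\|_{\Sigma_i^{-1}}^2\big\}.
\]
The function $z_i$ is determined by the first $i-1$ iterations, and $0\le\lambda^kz_i\le1$. Given these iterations, $x_h^i$ consists of a state reached by $\pi^{i-1}$ and a uniform action. Apply Lemma~\ref{lem:markov} with $L=L_k$ and $Y_i=\exp(-\lambda^kz_i(x_h^i))$, and use $1-e^{-t}\ge t/2$ on $[0,1]$. This gives
\[
\frac1{2A}\sum_{i\le k}\E^{\pi^{i-1}}\big[\max_az_i(s_h,a)\big]\le\frac{L_k}{\lambda^k}+\sum_{i\le k}z_i(x_h^i)\le d+2d\ell\le4d\ell,
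\]
where the middle step uses \eqref{eq:par} and Lemma~\ref{lem:pot}. After the union bound we may set $\phi=\hphi_h^k$. Then $\Sigma_i\preceq\hS_h^k$, so $g_k(s)^2\le\max_az_i(s,a)$ for each $i\le k$. Therefore
\begin{equation}\label{eq:past}
\sum_{i=0}^{k-1}\E^{\pi^i}[g_k(s_h)^2]\le8Ad\ell.
\end{equation}

\emph{Step 2: the current policy.} The true kernel has low rank, so
\[
\E^{\pi^i}[g_k(s_h)]=\langle v_i,w_k\rangle,\qquad v_i=\E^{\pi^i}[\phi_{h-1}^*(x_{h-1})],\qquad w_k=\int\psi_{h-1}^*g_k.
\]
For $h=1$, instead let every $v_i$ be one fixed unit vector $v$, and let $w_k=g_k(s_1)v$. In both cases $\|v_i\|_2\le1$ and $\|w_k\|_2^2\le d$. Put $\Lambda_k=I+\sum_{1\le i<k}v_iv_i^\top$, and note that $\|v_k\|_{\Lambda_k^{-1}}\le1$. By \eqref{eq:cs}, Jensen's inequality, \eqref{eq:past} and Lemma~\ref{lem:pot},
\[
\sum_{k=1}^K\langle v_k,w_k\rangle^2\le(d+8Ad\ell)\sum_{k=1}^K\|v_k\|_{\Lambda_k^{-1}}^2\le10Ad\ell\cdot2d\ell.
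\]
Cauchy--Schwarz now gives $\sum_k\E^{\pi^k}[g_k(s_h)]\le d\ell\sqrt{20AK}$, which implies \eqref{eq:sum}.
\end{proof}

\section{Necessity of the Two Corrections}

This appendix is not used in the proof of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:ex}
There is an instance with $H=15$, $A=61$, $d=6$, $|\gF|=2$ and $\tau=1$, together with an exact MLE oracle, for which the following hold.
\begin{enumerate}
\item[(i)] With the cap $2$ and any $\alpha^k\ge0$ and $\lambda^k>0$, with probability at least $1/2$ we have $\Delta_k\ge5$ for all $k$.
\item[(ii)] With the cap $2H$ and any parameters satisfying \eqref{eq:par} for $M=H$, a uniformly drawn iterate has gap at least $5$ with probability at least $1/(2K)$.
\end{enumerate}
\end{proposition}

\begin{proof}
The states are $s_1,y,y',\mathsf{safe},\mathsf{zero},\mathsf{goal}$. Transitions are deterministic and the same at every step:
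\begin{itemize}
\item From $s_1$, action $1$ leads to $y$, and all other actions lead to $\mathsf{safe}$.
\item From $\mathsf{safe}$, action $1$ leads to $\mathsf{safe}$, and all other actions lead to $\mathsf{zero}$.
\item Under every action, $y$ leads to $y'$ and $y'$ leads to $\mathsf{goal}$. The states $\mathsf{zero}$ and $\mathsf{goal}$ are absorbing.
\end{itemize}
The reward is $1/2$ at $\mathsf{safe}$, $1$ at $\mathsf{goal}$, and $0$ elsewhere. Starting with action $1$ earns $12$, and any other start earns at most $7$.

The class $\gF$ also contains a false model, which differs only in sending $y'$ to $\mathsf{zero}$. In both models, $\psi(s')$ is the basis vector of $s'$ and $\phi(x)$ is the basis vector of the successor of $x$. The oracle breaks ties in favor of the false model.

Let $\mathcal E$ be the event that both of the following hold:
\begin{itemize}
\item In iteration $1$, none of the episodes $2,\dots,14$ starts with action $1$.
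\item For all $k$ and $4\le h\le13$, at most half of the pairs $x_h^1,\dots,x_h^k$ use action $1$.
\end{itemize}
A $\pm1$ random walk from $0$ with upward probability $1/61$ ever reaches $+1$ with probability $1/60$. Hence $\Pr(\mathcal E)\ge1-13/61-10/60>1/2$.

(i) On $\mathcal E$, we show by induction that no $\pi^k$ with $k\ge1$ starts with action $1$. Suppose this holds before iteration $k$. Episodes $0$ and $1$ record only steps $1$ and $2$, and all other episodes so far pass through $\mathsf{safe}$. No transition out of $y'$ has been recorded, so the oracle returns the false model.

For $4\le h\le13$, every pair $x_h^i$ whose action is not $1$ leads to $\mathsf{zero}$. The matrix $\hS_h^k$ is diagonal, and on $\mathcal E$ its $\mathsf{zero}$ entry is at least its $\mathsf{safe}$ entry. Thus $b_h(\mathsf{zero},a)\le b_h(\mathsf{safe},1)$ for all $a$. Put $\beta=\sum_{h=4}^{13}b_h(\mathsf{safe},1)$.

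For $\tau=1$ the planner maximizes $\hE^\pi[\min(c,R)+B^k]$. This is at most $\hE^\pi[R+B^k]$, with equality at $c=H$. So a maximizer uses only paths that maximize $R+B^k$ in the false model. A path starting with action $1$ has $R+B^k\le3\cdot2+\beta$, while the path that stays at $\mathsf{safe}$ has $R+B^k\ge7+\beta$. This completes the induction, and $\Delta_k\ge12-7$.

(ii) At $k=1$ we have $\hS_h^1\preceq(\lambda^1+1)I$, while \eqref{eq:par} gives $(\alpha^1)^2\ge6H^2(\lambda^1+1)$. So every bonus equals the cap, and $B^1$ is constant. On $\mathcal E$ the planner maximizes the return in the false model and goes to $\mathsf{safe}$. Hence $\Delta_1\ge5$, and the first iterate is drawn with probability $1/K$.
\end{proof}

\section{Auxiliary Lemmas}\label{app:aux}

Both lemmas are standard. The first underlies the MLE analyses of \citet{zhang} and \citet{agarwal}. The second is a form of \citet[Lemma 11]{abbasi}.

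\begin{lemma}[Markov's inequality for a product]\label{lem:markov}
Let $Y_1,\dots,Y_n\ge0$ be integrable and adapted to a filtration $(\mathcal G_j)$, and let $m_j=\E[Y_j|\mathcal G_{j-1}]$. For any $L>0$, with probability at least $1-e^{-L}$,
\[
\sum_{j=1}^n(1-m_j)\le L-\sum_{j=1}^n\log Y_j,
\]
where $\log0=-\infty$.
\end{lemma}

\begin{proof}
Since $me^{1-m}\le1$, successive conditioning shows that $\prod_jY_je^{1-m_j}$ has mean at most $1$. By Markov's inequality, it exceeds $e^L$ with probability at most $e^{-L}$. Take logarithms.
\end{proof}

\begin{lemma}[Elliptical potential]\label{lem:pot}
Let $v_1,\dots,v_n\in\mathbb R^d$ have norm at most $1$, let $\lambda\ge1/d$, and let $\Lambda_i=\lambda I+\sum_{j<i}v_jv_j^\top$. Then
\[
\sum_{i=1}^n\min\big\{1,\|v_i\|_{\Lambda_i^{-1}}^2\big\}\le2d\log(1+n).
\]
\end{lemma}

\begin{proof}
We have $\min\{1,t\}\le2\log(1+t)$ for $t\ge0$, and $1+\|v_i\|_{\Lambda_i^{-1}}^2=\det\Lambda_{i+1}/\det\Lambda_i$. So the sum is at most $2\log(\det\Lambda_{n+1}/\lambda^d)$. The AM--GM inequality for the eigenvalues gives $\det\Lambda_{n+1}\le(\lambda+n/d)^d\le\lambda^d(1+n)^d$.
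\end{proof}

\end{document}
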